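# Boundary uniform Bayes estimators that dominate the mle for every bound: examples and a sharp tail condition

Claude

*Autonomous unpublished manuscript*

**Summary**

We consider estimating the location $\theta$ of a known, positive, unimodal and spherically symmetric density on $\mathbb R^p$ from one observation $X=\theta+Z$, under squared error loss and the constraint $\|\theta\|\le m$. Known conditions for the boundary uniform Bayes estimator to dominate the maximum likelihood estimator, or to be minimax, require $m$ to be small enough. We show that: **(i)** in every dimension, there are scale mixtures of normals for which both properties hold for all $m>0$; **(ii)** dominance for all large $m$ forces $\liminf_{m\to\infty}(\log m)^2P(\|Z\|>m)$ to be at least an explicit constant, about $1.80$ for $p=1$, and minimaxity forces a similar bound, about $3.95$ for $p=1$; and **(iii)** both constants are attained. For Student distributions with sufficiently small degrees of freedom, we also determine the range of dominance up to a factor depending only on $p$.

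*AMS 2020 subject classifications:* 62F30, 62C10, 62C20, 62F15

*Keywords and phrases:* Bayes estimator, dominance, least favourable prior, maximum likelihood estimator, Poisson kernel, regular variation, restricted parameter space, scale mixture of normals.

## 1. Introduction

Suppose that we observe $X=\theta+Z$ in $\mathbb R^p$, $p\ge1$, where

$$Z \text{ has density } f(\|z\|),\quad\text{with } f:[0,\infty)\to(0,\infty) \text{ known and nonincreasing.}\tag{1}$$

We wish to estimate $\theta\in\Theta(m)=\{\theta:\|\theta\|\le m\}$ under squared error loss. The likelihood is maximized by the projection $\hat\theta_{\rm mle}$ of $X$ onto $\Theta(m)$. A much studied alternative is the Bayes estimator $\hat\theta_{\rm BU}$ for the uniform prior on the boundary of $\Theta(m)$. For $p=1$, this prior has mass $1/2$ at $\pm m$.

In the $N(\theta,\sigma^2)$ model, Casella and Strawderman (1981) proved that $\hat\theta_{\rm BU}$ dominates $\hat\theta_{\rm mle}$ for $m\le\sigma$, and that it is minimax up to $m\approx1.05\sigma$. Marchand and Perron (2001, 2005) obtained dominance for $m\le\sigma\sqrt p$, for multivariate normal models and for Student models with at least $p$ degrees of freedom. Marchand and Perron (2009), the starting point of this paper, treated general symmetric densities $e^{-h(x-\theta)}$ on $\mathbb R$. They established dominance when $mh'(m)\le1$, under shape conditions on $h$ and on $h(y)-\log y$. Results for other priors are due to Marchand, Ouassou, Payandeh and Perron (2008) and to Fourdrinier and Marchand (2010). The minimaxity of boundary priors on small parameter spaces was studied by DasGupta (1985), Berry (1990) and Marchand and Perron (2002).

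All of these conditions bound $m$ from above. This seems natural, since a prior carried by the boundary should do poorly deep inside a large parameter space. We ask whether some bound is really needed, and we find that it is not. For instance, let $p=1$ and

$$f(y)\propto\frac{1}{\sqrt{1+y^2}\,\{a+\tfrac12\log(1+y^2)\}^{2}},$$

where $a$ is a sufficiently large constant. Then **for every $m>0$**, the two-point Bayes estimator dominates $\hat\theta_{\rm mle}$ and is minimax. To our knowledge, no model of the form (1) was known to have either property for all $m$. The conditional risk argument of Marchand and Perron (2009) cannot produce one (Remark 1).

The tails of this density are very heavy. Tails of this type are used in robust Bayesian inference (Desgagné, 2015; Hamura, Irie and Sugasawa, 2022), and we show that they are unavoidable here. Set

$$b(t)=(1-t^2)\sum_{k\ge0}\frac{t^{2k+1}}{p+2k},\qquad K_p=\max_{0<t<1}b(t),\qquad M_p=\max_{0<t<1}\frac{b(t)}{\sqrt{1-t^2}}.\tag{2}$$

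For $p=1$, we have $K_1=\max_u u/\cosh^2u\approx0.4477$ and $M_1=\max_u u/\cosh u\approx0.6627$. We prove that, in any model (1), dominance for all large $m$ implies

$$\liminf_{m\to\infty}\,(\log m)^2\,P(\|Z\|>m)\ \ge\ 9K_p^2 ,$$

and that minimaxity for all large $m$ implies the same bound with $9M_p^2$. Each bound is attained by a scale mixture of normals for which the corresponding property holds for every $m>0$.

The mechanism is as follows. When $f(y)$ behaves like $y^{-p}$, the posterior is close to harmonic measure on the sphere, so that $\hat\theta_{\rm BU}(x)$ is close to $x$ inside the ball. A gross error is sent near the origin by $\hat\theta_{\rm BU}$, but is sent to the boundary by $\hat\theta_{\rm mle}$. Dominance is decided by whether this saving covers the small distortion inside the ball.

Section 2 makes this comparison for a class of heavy-tailed densities, uniformly in $m$. Section 3 gives the examples. Section 4 proves the lower bounds, with no assumption beyond (1).

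## 2. General theory

Let $U$ be uniform on the unit sphere, let $\omega_p$ be the area of that sphere ($\omega_1=2$), and let $e$ be the first coordinate vector. We have $\hat\theta_{\rm BU}(X)=m\rho_m(X/m)$ and $\hat\theta_{\rm mle}(X)=m\delta_0(X/m)$, where

$$\rho_m(x)=\frac{E[Uf(m\|x-U\|)]}{E[f(m\|x-U\|)]},\qquad \delta_0(x)=\frac{x}{\max(1,\|x\|)} .$$

By symmetry, $\rho_m(re)=g_m(r)e$ for a real function $g_m$. Put $\xi=Z/m$. For an orthogonally equivariant $\delta$, the risk of $m\delta(X/m)$ at $\|\theta\|=mt$ is $m^2R(\delta,t)$, with

$$R(\delta,t)=E\|\delta(te+\xi)-te\|^2,\qquad 0\le t\le1 .$$

We will also use

$$T=T(m)=P(\|\xi\|>1),\qquad \Lambda=\Lambda(m)=E\min(\|\xi\|,\|\xi\|^{-1}).$$

Throughout, $C$ and the constants implied by $O(\cdot)$ depend only on $p$, and they may change from line to line.

For $0\le t<1$, write $D_t=\|te-U\|$ and $E_t[\,\cdot\,]=E[(1-t^2)D_t^{-p}\,\cdot\,]$. The first lemma explains the role of the function $b$ in (2).

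**Lemma 1.**

*(a) $E_t$ is the expectation for a probability measure, with $E_tU_1=t$ and $E_t|U_1-t|\le2(1-t)$.*

*(b) $-E_t[(U_1-t)\log D_t]=b(t)$.*

*(c) With $b(1)=0$, the function $b$ is Hölder continuous of order $3/4$ on $[0,1]$. In particular, the maxima in (2) are attained.*

**Proof.** (a) The first two statements are Poisson's formula for the harmonic functions $1$ and $x_1$; for $p=1$ they are immediate. The third follows from $|U_1-t|\le(1-U_1)+(1-t)$.

(b) The field $y\mapsto y\|y\|^{-p}\log\|y\|$ has divergence $\|y\|^{-p}$. Hence, by (a), the radial field

$$V(x)=E\big[(x-U)\|x-U\|^{-p}\log\|x-U\|\big]$$

has divergence $(1-\|x\|^2)^{-1}$ in the open unit ball. The divergence theorem gives $t^{p-1}V_1(te)=\int_0^t v^{p-1}(1-v^2)^{-1}dv$. The left side of (b) is $(1-t^2)V_1(te)$, which is therefore $b(t)$.

(c) We have

$$b(t)=\frac tp-\sum_{k\ge1}\frac{2t^{2k+1}}{(p+2k-2)(p+2k)} .$$

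This vanishes at $t=1$ and gives $|b'(t)|\le C\log\{2/(1-t)\}$. ∎

As a benchmark for minimaxity, we use $\delta_1(x)=x/\max(1,\|x\|^2)$.

**Lemma 2.** *Under (1), for all $m>0$ and $t\in[0,1]$,*

$$R(\delta_0,t)=(1+t^2)T+O(\Lambda),\qquad R(\delta_1,t)=t^2T+O(\Lambda).$$

**Proof.** Both maps are 1-Lipschitz and fix each point of the unit ball, so both losses are at most $\|\xi\|^2$. On $\{\|\xi\|>1\}$, we have

$$\big\|\delta_0(te+\xi)-\xi/\|\xi\|\big\|\le2/\|\xi\|,\qquad\|\delta_1(te+\xi)\|\le2/\|\xi\| .$$

It remains to note that $\xi/\|\xi\|$ has mean zero given $\|\xi\|$. ∎

For $0<\varepsilon_0\le1/2$, let $\mathcal C(\varepsilon_0)$ be the class of densities (1) of the form

$$f(y)=\omega_p^{-1}(1+y^2)^{-p/2}L\big(\tfrac12\log(1+y^2)\big),\tag{3}$$

where $L$ is positive and $C^2$ on $[0,\infty)$, and $\alpha=-L'/L$ satisfies

$$0<\alpha\le\varepsilon_0,\qquad-\alpha^2\le\alpha'\le0 .\tag{4}$$

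For a given $m$, we set

$$s=\max(0,\log m),\qquad\varepsilon=\alpha(s),\qquad G(s)=\int_s^\infty L(v)\,dv,\qquad B(t)=g_m(t)-t .$$

In Lemmas 3 to 5, $f\in\mathcal C(\varepsilon_0)$, where $\varepsilon_0$ is small enough in terms of $p$, and $m>0$ is arbitrary.

**Lemma 3.** *We have*

*(a) $T=(1+O(\varepsilon))G(s)$, and $1/2\le T/G(s)\le2$;*

*(b) $\Lambda\le C\varepsilon T$;*

*(c) $1-T\le3\varepsilon(1+s)$.*

**Proof.** See Appendix.

**Lemma 4.** *Let $d(x)=\{(1-\|x\|)^2+m^{-2}\}^{1/2}$.*

*(a) For all $x\in\mathbb R^p$,*

$$\|\rho_m(x)-x\|\le2d(x),\qquad\|\rho_m(x)\|+\|\nabla\rho_m(x)\|\le\frac C{1+\|x\|},\qquad\|\nabla^2\rho_m(x)\|\le\frac C{d(x)} .$$

*(b) For $m\ge1$ and $t\in[0,1]$, we have $B(t)=\varepsilon b(t)+O(\varepsilon^2\sqrt{1-t}+m^{-1/2})$.*

**Proof.** See Appendix.

The next decomposition controls the derivative of the remainder as well as its size. This is needed for minimaxity.

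**Lemma 5.** *For $t\in[0,1]$,*

$$R(\rho_m,t)=t^2T+(1-T)B(t)^2+W(t),\qquad\text{with }\ |W(t)|+|W'(t)|\le C\varepsilon T .$$

**Proof.** On $\{\|\xi\|>1\}$, the loss minus $t^2$ equals $\|\rho_m(te+\xi)\|^2-2t\,e\cdot\rho_m(te+\xi)$. Since $1+\|te+\xi\|\ge\|\xi\|$, Lemma 4(a) shows that this quantity and its $t$-derivative are $O(1/\|\xi\|)$.

On $\{\|\xi\|\le1\}$, put $\Delta(t)=\rho_m(te+\xi)-\rho_m(te)$. The loss minus $B(t)^2$ equals $\|\Delta\|^2+2B\,e\cdot\Delta$. Lemma 4(a) gives

$$\|\Delta\|\le C\|\xi\|,\qquad \|\Delta'\|+|B|+|B'|\le C,\qquad |B|\le2d(te).$$

We also have $\|\Delta'\|\le C\|\xi\|/d(te)$. Indeed, when $\|\xi\|\le d(te)/2$ this follows from the bound on $\nabla^2\rho_m$, because $d$ is 1-Lipschitz. Otherwise it follows from $\|\Delta'\|\le C$. Thus $|B|\,\|\Delta'\|\le C\|\xi\|$, and both $\|\Delta\|^2+2B\,e\cdot\Delta$ and its $t$-derivative are $O(\|\xi\|)$.

Taking expectations gives $|W|+|W'|\le C\Lambda$, and Lemma 3(b) completes the proof. ∎

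We now obtain conditions which are necessary and sufficient up to a factor $1+O(\varepsilon)$.

**Theorem 1.** *There exist $\varepsilon_0,C_0>0$, depending only on $p$, such that the following hold for all $f\in\mathcal C(\varepsilon_0)$ and all $m>0$.*

*(a) If $T(m)\ge(1+C_0\varepsilon)K_p^2\varepsilon^2$, then $\hat\theta_{\rm BU}$ has strictly smaller risk than $\hat\theta_{\rm mle}$ throughout $\Theta(m)$. If $T(m)\le(1-C_0\varepsilon)K_p^2\varepsilon^2$, then it does not dominate $\hat\theta_{\rm mle}$.*

*(b) If $T(m)\ge(1+C_0\varepsilon)M_p^2\varepsilon^2$, then $\hat\theta_{\rm BU}$ is minimax and the boundary uniform prior is least favourable. If $T(m)\le(1-C_0\varepsilon)M_p^2\varepsilon^2$, then $\hat\theta_{\rm BU}$ is not minimax.*

**Proof.** Lemmas 2, 3(b) and 5 give

$$R(\delta_0,t)-R(\rho_m,t)=(1+O(\varepsilon))T-(1-T)B(t)^2,\tag{5}$$

and, for $t<1$,

$$\frac{R(\rho_m,1)-R(\rho_m,t)}{1-t^2}=(1+O(\varepsilon))T-(1-T)\frac{B(t)^2-B(1)^2}{1-t^2}.\tag{6}$$

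If (6) is positive for all $t<1$, then the maximum risk of $\hat\theta_{\rm BU}$ equals its Bayes risk. In that case it is minimax and its prior is least favourable.

Since $B$ and $B'$ are bounded by $C$, there is a constant $c\in(0,1/2)$, depending only on $p$, such that (5) and (6) are positive whenever $1-T\le c$ and $\varepsilon_0$ is small. The two upper bounds on $T$ in the theorem cannot hold in this case.

We may therefore assume that $1-T>c$. Lemma 3(c) then gives $s\ge c/(3\varepsilon)-1$. For small $\varepsilon_0$, it follows that

$$m>1,\qquad m^{-1/2}\le C\varepsilon^4 .\tag{7}$$

(a) By Lemma 4(b) and (7), $B(t)^2=\varepsilon^2b(t)^2+O(\varepsilon^3)$. The minimum of (5) over $t$ is thus $T-K_p^2\varepsilon^2+O(\varepsilon T+\varepsilon^3)$. Both assertions follow if $C_0$ is large and $\varepsilon_0$ is small.

(b) We claim that

$$B(t)^2-B(1)^2=\varepsilon^2b(t)^2+O(\varepsilon^3(1-t)).\tag{8}$$

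Note that $B(1)=O(\varepsilon^4)$ by Lemma 4(b) and (7), and that $b(t)\le C(1-t)^{3/4}$ by Lemma 1(c).

If $1-t\ge\varepsilon^4$, then $B(t)-\varepsilon b(t)$ and $B(1)$ are both $O(\varepsilon^2\sqrt{1-t})$, which gives (8). If $1-t<\varepsilon^4$, the bound on $B'$ gives $B(t)=O(\varepsilon^4)$, and then $B(t)^2-B(1)^2=O(\varepsilon^4(1-t))$. Since $\varepsilon^2b(t)^2=O(\varepsilon^4(1-t))$ as well, (8) holds again.

By (8), the infimum of (6) over $t<1$ is $T-M_p^2\varepsilon^2+O(\varepsilon T+\varepsilon^3)$. This proves the first assertion. For the second, let $t_*\in(0,1)$ attain $M_p$ in (2). Lemmas 2, 3(b) and 5 give

$$R(\rho_m,t_*)-\sup_tR(\delta_1,t)=(1-t_*^2)(M_p^2\varepsilon^2-T)+O(\varepsilon T+\varepsilon^3).$$

This is positive when $T\le(1-C_0\varepsilon)M_p^2\varepsilon^2$ and $C_0$ is large. ∎

**Remark 1.** For $p=1$, Corollary 1(c) and Theorem 2 of Marchand and Perron (2009) obtain dominance through the pointwise inequality $\hat\theta_{\rm BU}(r)\le r$ for $0<r<m$. This inequality is equivalent to

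$$(m+r)f(m+r)\ge(m-r)f(m-r),\qquad 0<r<m .$$

If it held for all large $m$, then $yf(y)$ would be eventually nondecreasing, and $f$ would not be integrable. So that argument always leaves out arbitrarily large values of $m$. Theorem 1 allows $\hat\theta_{\rm BU}$ to move observations away from the origin, by about $m\varepsilon b(t)$, provided that the tail probability $T(m)$ compensates.

## 3. Dominance examples

We keep the constants $\varepsilon_0$ and $C_0$ of Theorem 1; we have not tried to evaluate them. Letting $m\downarrow0$ in Lemma 3(a) shows that, for $f\in\mathcal C(\varepsilon_0)$,

$$G(0)=1+O(\alpha(0)),\qquad G(0)\ge1/2 .\tag{9}$$

The choice $L(s)\propto e^{-\nu s}$ in (3) gives a rescaled Student density with $\nu$ degrees of freedom. For $\lambda>0$, the function $(a+s)^{-\lambda}$ is a mixture of such exponentials. The densities of Example 1 and Theorem 2 are therefore mixtures of Student densities, and hence scale mixtures of normals. They are also bounded, smooth and strictly decreasing in $\|z\|$.

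**Example 1.** *(Logarithmic tails)* Let $L(s)\propto(a+s)^{-1-\gamma}$, with $\gamma>0$ and $a\ge(1+\gamma)/\varepsilon_0$. Then $\alpha(s)=(1+\gamma)/(a+s)$ satisfies (4), and $G(s)=G(0)\{a/(a+s)\}^\gamma$.

If $\gamma\le2$, then Lemma 3(a) and (9) give, for every $m>0$,

$$\frac{T(m)}{\varepsilon^2}\ \ge\ \frac14\Big(\frac a{a+s}\Big)^2\frac{(a+s)^2}{9}\ =\ \frac{a^2}{36}.$$

Hence there exists $a_0$, depending only on $p$, such that for $0<\gamma\le2$ and $a\ge a_0$, the estimator $\hat\theta_{\rm BU}$ dominates $\hat\theta_{\rm mle}$ and is minimax for all $m>0$. The density in the Introduction is the case $p=\gamma=1$.

If $\gamma>2$, then $T(m)/\varepsilon^2\to0$, and both properties fail for all large $m$.

**Example 2.** *(Student distributions)* Let $f(y)\propto\{1+y^2/(\nu\sigma^2)\}^{-(p+\nu)/2}$. After dividing $X$ and $m$ by $\sigma\sqrt\nu$, we are in (3) with $\alpha\equiv\nu$. For $\nu\le\varepsilon_0$, Lemma 3(a) and (9) give

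$$T(m)=(1+O(\nu))\max\{1,m/(\sigma\sqrt\nu)\}^{-\nu}.$$

Now apply Theorem 1(a), and note that $(1+O(\nu))^{1/\nu}=e^{O(1)}$. There are constants $\nu_0,C_1>0$, depending only on $p$, such that for $\nu\le\nu_0$ and

$$m_\nu=\sigma\sqrt\nu\,(K_p\nu)^{-2/\nu},$$

dominance holds for all $m\le m_\nu/C_1$ and fails for all $m\ge C_1m_\nu$. The same statement holds for minimaxity, with $M_p$ in place of $K_p$. For $p=1$, this may be compared with the range $m\le\sigma$ stated in Example 8 of Marchand and Perron (2009).

We next construct examples whose tails are as light as Section 4 will allow.

**Theorem 2.** *For every $p\ge1$ and $A\ge9K_p^2$, there is a scale mixture of normals satisfying (1) such that $(\log m)^2T(m)\to A$ and $\hat\theta_{\rm BU}$ dominates $\hat\theta_{\rm mle}$ for every $m>0$. If $A\ge9M_p^2$, it can be chosen so that $\hat\theta_{\rm BU}$ is also minimax for every $m>0$.*

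**Proof.** Write $y=a+s$, with $a$ large, and take

$$L(s)=2Ay^{-3}+\tfrac52Qy^{-7/2}.$$

The first term contributes mass $O(A/a^2)$ to (3). So there is a unique $Q>0$ for which $f$ is a density. With $z=Q/(A\sqrt y)$, direct computation gives

$$G(s)=\frac{A(1+z)}{y^2},\qquad\alpha(s)=\frac ky,\qquad k=3+\frac{5z}{8+10z}\in[3,7/2].$$

Moreover, $-y\,dk/dy=20z/(8+10z)^2\in[0,1/16]$. Hence $0\le-\alpha'\le4/y^2\le\alpha^2$, and (4) holds for large $a$.

Write $k/3=1+q$, so that $q\le\min(1/6,5z/24)$. Then $(k/3)^2\le1+13q/6\le1+z/2$, and consequently

$$\frac{9G(s)}{A\varepsilon^2}\ \ge\ \frac{1+z}{1+z/2}\ \ge\ 1+\frac{\min(z,1)}3 .$$

By (9), $Q\ge a^{5/2}/4$ for large $a$. Therefore

$$\frac{\min(z,1)}{\varepsilon}\ \ge\ \min\Big(\frac{a^3}{16A},\frac a4\Big)\qquad\text{for all } s\ge0 .$$

The right side tends to infinity with $a$. By Lemma 3(a), we can thus fix $a$ so large that

$$T(m)\ge(1+C_0\varepsilon)(A/9)\varepsilon^2\qquad\text{for all } m>0 .$$

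Theorem 1 now gives the dominance and minimaxity assertions. Lemma 3(a) also gives $T(m)\sim G(\log m)\sim A/(\log m)^2$. ∎

## 4. A lower bound for the tails

In this section we assume only (1). In particular, $f$ need not be continuous. Terms written $o(1)$ refer to $m\to\infty$ for a fixed $f$.

**Theorem 3.** *Assume (1).*

*(a) If $\hat\theta_{\rm BU}$ dominates $\hat\theta_{\rm mle}$ for all sufficiently large $m$, then $\liminf_{m\to\infty}(\log m)^2T(m)\ge9K_p^2$.*

*(b) If $\hat\theta_{\rm BU}$ is minimax for all sufficiently large $m$, then $\liminf_{m\to\infty}(\log m)^2T(m)\ge9M_p^2$.*

We treat the two parts together. Put $\beta(t)=1$ in case (a) and $\beta(t)=1-t^2$ in case (b). Comparing with $\delta_0$ or with $\delta_1$ in Lemma 2, we have for all large $m$,

$$R(\rho_m,t)\le\{t^2+\beta(t)\}T(m)+C\Lambda(m),\qquad0\le t\le1 .\tag{10}$$

The right side tends to $0$ uniformly in $t$, by dominated convergence.

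The first step turns risk bounds into bounds on the estimator itself. For a shell $S=\{x:t_1\le\|x\|\le t_2\}$ with $0\le t_1<t_2<1$, let $I_m(S)$ be the average of $\|\rho_m(x)-x\|$ over $S$. Also let

$$N_m(t)=E\big[\|\rho_m(te+\xi)-te\|^2;\ \|\xi\|\le1\big].$$

**Lemma 6.** *Let $\eta=m^{-1/2}$, and let $S^\eta$ be the closed $\eta$-neighbourhood of $S$. Then*

$$I_m(S)\le\eta+(1+o(1))\sup_{\theta\in S^\eta}N_m(\|\theta\|)^{1/2}.$$

**Proof.** For large $m$, $S^\eta$ lies in the unit ball. If $\|\xi\|\le\eta$, a change of variables and Jensen's inequality give

$$\int_{S^\eta}\|\rho_m(\theta+\xi)-\theta\|^2d\theta\ \ge\ \int_S\|\rho_m(x)-x+\xi\|^2dx\ \ge\ |S|\,(I_m(S)-\eta)_+^2 .$$

Take expectations on $\{\|\xi\|\le\eta\}$. The result follows because $P(\|\xi\|\le\eta)=P(\|Z\|\le\sqrt m)\to1$ and $|S^\eta|\to|S|$. ∎

In particular, (10) implies that $I_m(S)\to0$ for every shell. This already determines the order of the tail of $f$.

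**Lemma 7.** *If $I_m(S)\to0$ for every shell $S$, then $f(my)/f(m)\to y^{-p}$ for every $y>0$.*

**Proof.** For all large $m$, there exists $r\in[0.5,0.6]$ with $g_m(r)\le0.7$. If $D_r\le0.6$, then

$$1-U_1=\frac{D_r^2-(1-r)^2}{2r}\le0.2 .$$

Also, $D_r\le0.55$ on the event $\{\|U-e\|\le0.05\}$, which has some probability $c_p>0$. The posterior probability of $\{D_r>0.6\}$ is thus at most $f(0.6m)/\{c_pf(0.55m)\}$, and

$$0.3\le1-g_m(r)\le0.2+\frac{2f(0.6m)}{c_pf(0.55m)} .$$

By iteration and monotonicity, $f(my)/f(m)$ stays bounded away from $0$ and $\infty$ as $m\to\infty$, for each $y>0$.

By Helly's theorem, any sequence tending to infinity has a subsequence $(m_n)$ along which $f(m_ny)/f(m_n)\to f_*(y)$ for all $y>0$. The limit is positive, finite and nonincreasing, with $f_*(1)=1$. It suffices to identify it.

Fix $\lambda>0$. For $\|x\|<1$, bounded convergence gives

$$\rho_{\lambda m_n}(x)-x\ \longrightarrow\ \frac{E[(U-x)f_*(\lambda\|x-U\|)]}{E[f_*(\lambda\|x-U\|)]} .$$

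By the hypothesis and Fatou's lemma, the numerator vanishes for almost every such $x$.

Let $\chi$ be a smooth probability density with compact support in $(0,\infty)$, and put $\varphi(y)=\int f_*(\lambda y)\chi(\lambda)\,d\lambda$. Then $\varphi$ is smooth on $(0,\infty)$. By Fubini's theorem and continuity,

$$E[(U-x)\varphi(\mu\|x-U\|)]=0\qquad\text{for all }\mu>0\text{ and }\|x\|<1 .$$

Taking the divergence at $x=0$ gives $p\varphi(\mu)+\mu\varphi'(\mu)=0$, so that $y^p\varphi(y)$ is constant. Letting $\chi$ concentrate at $1$, we see that $y^pf_*(y)$ takes the same value at all continuity points of $f_*$. Monotonicity and $f_*(1)=1$ then give $f_*(y)=y^{-p}$. ∎

**Proof of Theorem 3.** By Lemmas 6 and 7, the function $\mathcal L(y)=\omega_py^pf(y)$ is slowly varying. We have

$$T(m)=\int_m^\infty\mathcal L(y)\frac{dy}y,\qquad\Lambda(m)=\frac1m\int_0^m\mathcal L(y)\,dy+m\int_m^\infty\mathcal L(y)\frac{dy}{y^2}.$$

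We use the following standard consequences of slow variation (Bingham, Goldie and Teugels, 1987, Theorem 1.2.1 and Propositions 1.3.6, 1.5.8, 1.5.9b and 1.5.10):

- $\mathcal L(my)/\mathcal L(m)\to1$ uniformly on compact subsets of $(0,\infty)$;
- $T$ is slowly varying, and in particular $mT(m)\to\infty$;
- $\Lambda(m)\sim2\mathcal L(m)=o(T(m))$.

*Step 1: the cost of gross errors.* Fix $n>3$, and suppose that $\|\xi\|>n$. Then $\|te+\xi\|\ge n-1$. The ratio of the largest to the smallest likelihood on the sphere is therefore at most

$$q_m=\sup_{y\ge m}\frac{f(y)}{f(yn/(n-2))},\qquad\text{and}\quad q_m\to\Big(\frac n{n-2}\Big)^p .$$

It follows that $\|\rho_m(te+\xi)\|\le q_m-1$, so that the loss is at least $t^2-2(q_m-1)$. Since $T(nm)\sim T(m)$ and $n$ is arbitrary, we obtain

$$R(\rho_m,t)-N_m(t)\ge(t^2-o(1))T(m)$$

uniformly in $t$. With (10), this gives $N_m(t)\le(\beta(t)+o(1))T(m)$ uniformly in $t$.

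Fix a shell $S$, and let $\bar\beta=\max_{[t_1,t_2]}\beta$. Since $m^{-1/2}=o(\sqrt{T(m)})$, Lemma 6 yields

$$I_m(S)\le\big(\bar\beta^{1/2}+o(1)\big)\sqrt{T(m)} .\tag{11}$$

*Step 2: a differential inequality for $T$.* For $r<1$, the function $f(mD_r)$ is proportional to $D_r^{-p}\mathcal L(mD_r)$. Hence

$$E_r[(U_1-r)\mathcal L(mD_r)]=(g_m(r)-r)\,E_r[\mathcal L(mD_r)] .$$

Let $\bar E$ denote $E_r$ followed by averaging over $r=\|x\|$, with $x$ uniform on $S$. Since $D_r\in[1-t_2,2]$, uniform convergence and (11) give

$$\bar E[(U_1-r)\mathcal L(mD_r)]\le\big(\bar\beta^{1/2}+o(1)\big)\mathcal L(m)\sqrt{T(m)} .$$

Replace $m$ by $y$, and integrate against $dy/y$ over $(m,\infty)$. We obtain

$$\bar E[(U_1-r)T(mD_r)]\le\tfrac23\big(\bar\beta^{1/2}+o(1)\big)T(m)^{3/2}.\tag{12}$$

Uniformly in $D_r$, we have

$$T(mD_r)=T(m)-\int_1^{D_r}\mathcal L(mv)\frac{dv}v=T(m)-\mathcal L(m)\{\log D_r+o(1)\}.$$

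By Lemma 1(a) and (b), the left side of (12) is therefore $(\bar b+o(1))\mathcal L(m)$, where $\bar b>0$ is the average of $b(\|x\|)$ over $S$.

Now let $[t_1,t_2]$ shrink to a maximizer of $b/\sqrt\beta$. Writing $K$ for $K_p$ in case (a) and for $M_p$ in case (b), we obtain

$$\limsup_{m\to\infty}\frac{\mathcal L(m)}{T(m)^{3/2}}\le\frac2{3K} .$$

*Step 3: integration.* The function $T^{-1/2}$ is locally absolutely continuous, and its derivative with respect to $\log m$ is $\mathcal L/(2T^{3/2})$ almost everywhere. Thus $T(m)^{-1/2}\le(1+o(1))(\log m)/(3K)$, as required. ∎

Theorems 2 and 3 together give the exact threshold.

**Corollary 1.** *Let $p\ge1$ and $A\ge0$. Consider the models (1) for which $(\log m)^2P(\|Z\|>m)\to A$.*

*(a) One of them has $\hat\theta_{\rm BU}$ dominating $\hat\theta_{\rm mle}$ for every $m>0$ if and only if $A\ge9K_p^2$.*

*(b) One of them has $\hat\theta_{\rm BU}$ minimax for every $m>0$ if and only if $A\ge9M_p^2$.*

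**Remark 2.** If $E\log^2(1+\|Z\|)<\infty$, then $(\log m)^2T(m)\to0$. For every such model (1), dominance and minimaxity each fail for arbitrarily large values of $m$. Also, $M_p>K_p$. Theorem 2 with $9K_p^2\le A<9M_p^2$ therefore gives models where $\hat\theta_{\rm BU}$ dominates $\hat\theta_{\rm mle}$ for every $m$, yet fails to be minimax for arbitrarily large $m$.

## 5. Appendix

### 5.1. Proof of Lemma 3

**Part (a).** Since $\alpha$ is nonincreasing, $L(v)\ge L(s)e^{-\varepsilon(v-s)}$ for $v\ge s$. Hence $L(s)\le\varepsilon G(s)$. The substitution $v=\frac12\log(1+y^2)$ gives

$$T=\int_{s'}^\infty(1-e^{-2v})^{p/2-1}L(v)\,dv,\qquad s'=\tfrac12\log(1+m^2)\in[s,s+1].$$

The function $(1-e^{-2v})^{p/2-1}-1$ is integrable on $(0,\infty)$, and $L$ is decreasing. Therefore $|T-G(s)|\le CL(s)\le C\varepsilon G(s)$. This proves (a) for small $\varepsilon_0$, and also shows that

$$L(s)\le2\varepsilon T .\tag{13}$$

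**Part (b).** The density of $\|Z\|$ at $y$ is at most $\min(1,1/y)L(\log^+y)$. For $m<1$, this gives

$$\Lambda\le P(\|Z\|\le1)+E[\|Z\|^{-1};\|Z\|>1]\le2L(0).$$

For $m\ge1$, the bound $\alpha\le1/2$ gives $L(\log^+y)\le L(s)\sqrt{m/y}$ for $y\le m$. Thus

$$\Lambda\le\frac{L(s)}m\int_0^m\sqrt{m/y}\,dy+mL(s)\int_m^\infty\frac{dy}{y^2}=3L(s).$$

In both cases, (13) gives the result.

**Part (c).** The same density bound gives $1-T\le L(0)(1+s)$, and (13) at $m=1$ gives $L(0)\le2\alpha(0)$. By (4), the function $1/\alpha$ is 1-Lipschitz. Hence

$$\frac1\varepsilon\le\frac1{\alpha(0)}+s\le\frac{2(1+s)}{1-T}+s\le\frac{3(1+s)}{1-T}.\qquad∎$$

### 5.2. Proof of Lemma 4

All the statements are invariant under rotations. Those not involving derivatives are trivial at $x=0$. For $x=re$ with $r>0$, define $\tau\in(0,1)$ by

$$\tau+\frac1\tau=\frac{1+r^2+m^{-2}}r .$$

Then $\tau\le r$ and $(1-\tau)^2=(\tau/r)d(x)^2$, so that $1-\tau\le d(x)$. Moreover,

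$$1+m^2\|re-U\|^2=m^2(r/\tau)D_\tau^2 .$$

Set $v=\log m+\frac12\log(r/\tau)$. By (3), the posterior distribution of $U$ is the distribution underlying $E_\tau$, reweighted by $L(v+\log D_\tau)$. This weight is increasing in $U_1$, so the covariance inequality gives

$$\tau\le g_m(r)\le1 .\tag{14}$$

**Part (a).** By (14), $|g_m(r)-r|\le(1-\tau)+|1-r|\le2d(x)$, which is the first bound.

Put $H=(m^{-2}+\|x-U\|^2)^{1/2}$. Then $H\ge d(x)$, and the first bound gives $\|U-\rho_m(x)\|\le3H$. The score is

$$\psi=\nabla_x\log f(m\|x-U\|)=-\{p+\alpha(\log(mH))\}\frac{x-U}{H^2}.$$

By (4), it satisfies $\|\psi\|\le C/H$ and $\|\nabla\psi\|\le C/H^2$. Writing $E^x$ for posterior expectation, we have

$$\partial_j\rho_m=E^x[(U-\rho_m)\psi_j],$$

$$\partial_k\partial_j\rho_m=E^x[(U-\rho_m)(\partial_k\psi_j+\psi_j\psi_k)]-(\partial_k\rho_m)E^x\psi_j-(\partial_j\rho_m)E^x\psi_k .$$

These identities give $\|\nabla\rho_m\|\le C$ and $\|\nabla^2\rho_m\|\le C/d(x)$.

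If $\|x\|\ge2$, then $H\ge\|x\|/2$, and the first identity together with $\|U-\rho_m\|\le2$ gives $\|\nabla\rho_m\|\le C/\|x\|$. Also, $\log f(m\|x-U\|)$ varies by at most $C/\|x\|$ over the sphere. Since $EU=0$, this implies $\|\rho_m(x)\|\le C/\|x\|$. As $\|\rho_m\|\le1$ everywhere, part (a) follows.

**Part (b).** Let $r=t\in(0,1]$ and $m\ge1$. Then $t/\tau=(1+t^2+m^{-2})/(1+\tau^2)\in[1,3]$, so that $0\le v-s\le1$. Put $\ell=1+\log\{2/(1-\tau)\}$, and note that $|\log D_\tau|\le\ell-1$. We first show that

$$g_m(t)-\tau=\varepsilon b(\tau)+O(\varepsilon^2\ell^2(1-\tau)).\tag{15}$$

By Lemma 1(a) and (b), $0\le b(\tau)\le2\ell(1-\tau)$. If $\varepsilon\ell>1/2$, this bound and (14) give (15) at once.

Suppose then that $\varepsilon\ell\le1/2$. Every $v'$ between $v$ and $v+\log D_\tau$ is nonnegative and satisfies $|v'-s|\le\ell$. Hence $|1/\alpha(v')-1/\varepsilon|\le\ell$, which implies $\alpha(v')\le2\varepsilon$ and $|\alpha(v')-\varepsilon|\le2\varepsilon^2\ell$. The normalized weight

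$$w=\frac{L(v+\log D_\tau)}{L(v)}=\exp\Big\{-\int_v^{v+\log D_\tau}\alpha(v')\,dv'\Big\}$$

therefore satisfies $|\log w|\le1$ and $w=1-\varepsilon\log D_\tau+O(\varepsilon^2\ell^2)$. By Lemma 1,

$$E_\tau[(U_1-\tau)w]=\varepsilon b(\tau)+O(\varepsilon^2\ell^2(1-\tau)),\qquad \frac1{E_\tau w}=1+O(\varepsilon\ell).$$

The product of these two quantities is $g_m(t)-\tau$, and (15) follows.

Finally, $0\le t-\tau\le d(te)-(1-t)\le1/m$. Lemma 1(c) then gives $|b(\tau)-b(t)|\le Cm^{-1/2}$. We also have

$$\ell^2(1-\tau)\le C\sqrt{1-\tau}\le C\big(\sqrt{1-t}+m^{-1/2}\big).$$

Substituting these three bounds in (15) proves part (b). ∎
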